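\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}
\usepackage[british]{babel}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The cost of stabilising multi-circuit pulses in a singularly perturbed reaction-diffusion system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Veerman and Schneider stabilised a singular pulse in a two-component model by proportional feedback in the small scale component. We determine how far this control can be weakened for nondegenerate pulses with $N\ge2$ spikes and inhibitory coupling, as the scale ratio $\eps$ tends to zero. For a gain $0\le k<5/4$, an additional control is needed. Its cost is the worst-case peak size of deviation and control, relative to a small initial perturbation. With $\delta=\eps|\log\eps|$, the optimal cost has order $\delta^{-\lfloor (N-2)/m\rfloor}$ for $m$ actuators, and order $\delta^{-\min(2,\lfloor N/2\rfloor)}$ for control of the large scale component. For control at a fixed distance from the spikes, it has order at least $\delta^{-\lfloor N/2\rfloor}$, and this order is attained when $k>0$. The lower bounds hold for every feedback law.
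\end{abstract}

\maketitle

\begin{quotation}
A multi-circuit pulse consists of several narrow spikes inside one broad pulse. The spikes compete, and the broad component can barely tell them apart. In a model problem, we compute how expensive it is to suppress this competition with few actuators, through the broad component, or from a distance.
\end{quotation}

\section{Introduction}

Noninvasive feedback, in the sense of Pyragas \cite{Pyragas}, changes the stability of a pattern without changing the pattern. Veerman and Schneider \cite{VS} brought this idea to singular pulses in two-component reaction-diffusion systems. They added proportional feedback to the small scale component $v$ of a toy model, and analysed the controlled pulse with the Evans function theory of Ref.~\onlinecite{DV}. They also asked how control of the large scale component $u$ compares with control of $v$, and what happens for multi-circuit pulses.

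We answer the two questions together, in their model. Proportional control of $v$ carries over to $N$-circuit pulses at bounded cost, provided its gain exceeds $5/4$ and passes the test for a single pulse. Below that gain, we prove lower bounds on the cost of three kinds of substitute, and construct feedback laws that attain them in all cases but one.

Multi-circuit pulses of Gierer--Meinhardt type were constructed by Doelman, Gardner and Kaper \cite{DGK}, who proved that they are unstable, and by Chen, del Pino and Kowalczyk \cite{CPK}. The source of the instability is known from Ref.~\onlinecite{DGK}: each spike contributes an unstable eigenvalue, and the coupling through $u$ removes only one of them. We need the splitting of the remaining $N-1$ eigenvalues, and the small $u$-components of their adjoint eigenfunctions. Related reductions to tridiagonal matrices are known when $u$ does distinguish the spikes at leading order \cite{IWW,WW}.

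It is also known that repeated eigenvalues require several actuators \cite{GC}, and that nearly repeated ones cause large transients \cite{GH} and large control energy \cite{Olshevsky}. The dimension count in our lower bounds is an instance of this principle, and our feedback uses the classical reduction to the unstable subspace \cite{Triggiani}. To our knowledge, the cost of controlling multi-circuit pulses has not been determined before.

Section \ref{s:model} introduces the pulses and the cost. Section \ref{s:stab} treats proportional control. Section \ref{s:main} contains the main result and an outline of its proof, and Section \ref{s:out} lists what remains open. Full proofs are in the appendix.

\section{Model, multi-circuit patterns and control}\label{s:model}

\subsection{Model}

The toy model of Ref.~\onlinecite{VS} is
\begin{subequations}\label{model}
\begin{align}
u_t&=u_{xx}-u+\frac1{3\eps}H(u)v^2,\qquad H:=f^2T_o,\\
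v_t&=\eps^2v_{xx}-v+f(u)v^2,
\end{align}
\end{subequations}
with $x\in\R$ and smooth functions $f$, $T_o$. We fix $N\ge2$ and assume throughout that some $u_*>0$ satisfies
\begin{equation}\label{hyp}
u_*=NT_o(u_*),\qquad NT_o'(u_*)\ne1,\qquad f(u_*)=1,\qquad f'(u_*)<0.
\end{equation}
The first two conditions say that $u_*$ is a nondegenerate solution of the existence condition for $N$ circuits. The third is a normalisation, obtained by rescaling $v$. The fourth says that $u$ inhibits $v$. An example is $f=e^{1-u}$, $T_o=1/N$, $u_*=1$.

We write $T_*=T_o(u_*)$, $f'_*=f'(u_*)$, $\rho=H'(u_*)/H(u_*)$ and
\[
\xi=x/\eps,\qquad \delta=\eps|\log\eps|.
\]
Positive constants $c$, $C$ are independent of $\eps$, but may depend on $N$ and the other fixed data. The notation $a\asymp b$ means $cb\le a\le Cb$.

\subsection{Patterns}

Let $w(\xi)=\frac32\sech^2(\xi/2)$, so that $w''=w-w^2$. We study the following pulse, whose $N$ spikes are a distance of about $\delta$ apart in $x$.

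\begin{lem}\label{l:pulse}
For small $\eps$, system \eqref{model} has an even stationary solution $(u_p,v_p)$, decaying at infinity, for which $v_p$ has maxima at points $x_j=\eps\xi_j$, $j=1,\dots,N$, and:
\begin{enumerate}
\item[(I)] $\xi_{j+1}-\xi_j=|\log\eps|+O(1)$ and $x_1=-x_N$;
\item[(II)] $|u_p|+|\partial_xu_p|\le C$, and $u_p(0)\to u_*$ as $\eps\to0$;
\item[(III)] $0<v_p\le C\sum_je^{-|\xi-\xi_j|}$;
\item[(IV)] $|f(u_p)v_p-w(\xi-\xi_j)|\le C\eps e^{|\xi-\xi_j|}$ for all $\xi$ and $j$.
\end{enumerate}
\end{lem}

\subsection{Control}

We keep the proportional term of Ref.~\onlinecite{VS}, with a fixed gain $k\ge0$ (there, $k=-\ell'(0)$), and allow an additional control $h=(K,L)$:
\begin{subequations}\label{controlled}
\begin{align}
u_t&=u_{xx}-u+\frac1{3\eps}H(u)v^2+K,\\
v_t&=\eps^2v_{xx}-v+f(u)v^2-k(v-v_p)+L.
\end{align}
\end{subequations}
For $k=0$, the only control is $h$. Let $X=C_0(\R;\R^2)$, with the supremum norm $\|\cdot\|$. The deviation $\phi=(\phi_u,\phi_v)=(u-u_p,v-v_p)$ is a mild solution in $X$ of
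\[
\phi_t=\cL\phi+Q(\phi)+h,
\]
where $\cL$ is the linearisation, including the gain $k$, and $Q(\phi)=O(\|\phi\|^2)$ for fixed $\eps$.

Let $\cH\subset X$ be a linear space of permitted control profiles. Its \emph{cost} $\Gamma(\cH)$ is the infimum of the numbers $\Gamma$ with the following property: for every sufficiently small $\phi(0)\in X$, some piecewise continuous $h:[0,\infty)\to\cH$ achieves
\begin{equation}\label{cost}
\sup_{t\ge0}\big(\|\phi(t)\|+\|h(t)\|\big)\le\Gamma\|\phi(0)\|.
\end{equation}
The signal $h$ may be chosen with full knowledge of $\phi(0)$ and $\eps$. Hence a lower bound on the cost applies to every feedback law, including nonlinear, nonlocal and delayed ones. Fixing $m\ge1$ and $x_0>0$, we consider
\begin{align*}
\Gamma_m&=\inf\{\Gamma(\cH):\dim\cH\le m\}&&\text{($m$ actuators of any shape)},\\
\Gamma_u&=\Gamma(\{h:L=0\})&&\text{(control of $u$)},\\
\Gamma_{\rm far}&=\Gamma(\{h:h=0\text{ for }|x|\le x_0\})&&\text{(control from a distance)}.
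\end{align*}

\section{Pulse stability under proportional control}\label{s:stab}

The operator $\cL_f=\partial_\xi^2-1+2w$ has essential spectrum $(-\infty,-1]$ and simple eigenvalues $\frac54$, $0$, $-\frac34$. Its kernel is spanned by $w'$. The normalised eigenfunction for $\frac54$ is $\psi=\frac14\sqrt{15/2}\,\sech^3(\xi/2)$, and
\begin{equation}\label{residue}
\ip{w}{\psi}_2\ip{w^2}{\psi}_2=\frac{6075\pi^2}{8192};
\end{equation}
see Ref.~\onlinecite{VS}. Put $\lambda_*=\frac54-k$ and
\[
t_s(\lambda)=\sqrt{1+\lambda}-u_*\rho-\frac{u_*f'_*}{3}\ip{(\lambda+k-\cL_f)^{-1}w^2}{w}_2,
\]
where the resolvent acts on even functions. Up to the factor $-u_*$, this is the function that governs the controlled single pulse in Ref.~\onlinecite{VS}.

\begin{thm}\label{t:spec}
Assume \eqref{hyp}, fix $k$, and let $\eps$ be sufficiently small.
\begin{enumerate}
\item If $0\le k<\frac94$, then exactly $N-1$ eigenvalues of $\cL$ tend to $\lambda_*$ as $\eps\to0$. They are real and simple, and
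\[
\lambda_j=\frac54-k+\frac{2025\pi^2}{16384}\,\frac{u_*f'_*}{N\sin^2\frac{j\pi}{2N}}\,\delta+o(\delta),\qquad j=1,\dots,N-1.
\]
In particular, the pulse is unstable for $h=0$ and $k<\frac54$.
\item If $k>\frac54$ and $t_s$ has no root with $\re\lambda\ge0$, then the pulse is exponentially stable for $h=0$, and $\Gamma(\{0\})\le C$. If $u_*\rho<1$, this condition holds for all sufficiently large $k$.
\end{enumerate}
\end{thm}

\section{The cost of pulse stabilisation}\label{s:main}

Can an additional control make up for a gain below $\frac54$? Our main result gives its price.

\begin{thm}\label{t:main}
Assume \eqref{hyp}, fix $0\le k<\frac54$, and let $\eps$ be sufficiently small.
\begin{enumerate}
\item $\Gamma_m\asymp\delta^{-\lfloor(N-2)/m\rfloor}$.
\item $\Gamma_u\asymp\delta^{-1}$ for $N=2,3$, and $\Gamma_u\asymp\delta^{-2}$ for $N\ge4$.
\item $\Gamma_{\rm far}\ge c\,\delta^{-\lfloor N/2\rfloor}$. If $k>0$, then $\Gamma_{\rm far}\asymp\delta^{-\lfloor N/2\rfloor}$, and two actuators in the $u$-equation attain this order.
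\end{enumerate}
The lower bounds in 1 and 3 remain true if $\|h(t)\|$ is omitted from \eqref{cost}. Each upper bound is attained by a noninvasive linear feedback that makes the pulse locally exponentially stable. For fixed $k>\frac54$, all three costs stay bounded as $\eps\to0$.
\end{thm}

For example, a single actuator can stabilise the pulse without any proportional control. However, whatever its shape and strength, some perturbations must first grow by a factor of order $\delta^{-(N-2)}$. The least number of actuators with bounded cost is $N-1$.

\begin{rmk}
The feedback that we construct reads finitely many linear functionals of both components at integer times. It depends on $\eps$, as does its basin of attraction. For $k=0$, we obtain a decay rate of order $\eps$ only.
\end{rmk}

The cost concerns arbitrarily small perturbations. For control of $u$, there is also a limit on the size of the perturbations that can be handled at all.

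\begin{thm}\label{t:basin}
Assume \eqref{hyp} and fix $0\le k<\frac54$. There are $\eta,C>0$ such that the following holds for small $\eps$. Let $L=0$, and let $K$ be any control with $|K|\le\Lambda$ for $|x|\le x_0$. If the solution with $\phi(0)=(0,a\psi(\xi-\xi_1))$ satisfies $\|\phi(t)\|\le\eta$ for all $t\ge0$, then $|a|\le C(1+\Lambda)\delta$.
\end{thm}

The proof of Theorem \ref{t:main} rests on the $N-1$ modes of Theorem \ref{t:spec}, in which some spikes grow at the expense of others. On these modes, $\cL$ acts as $\lambda_*+\delta M$. The matrix $M$ tends to a multiple of $\Delta^{-1}$, where $\Delta$ is the Laplacian of a path with $N$ vertices. A direction that the control reaches only after $i$ applications of $M$ costs a factor $\delta^{-i}$. With $m$ actuators, each application adds at most $m$ directions, which explains statement 1.

A distant control acts through the two ends of the path, with strength $\delta$. Each step inwards loses another factor $\delta$, which gives the exponent $\lfloor N/2\rfloor$. A control of $u$ between the spikes reaches every mode directly. However, a unit force changes $u$ by only $\delta^2$ across a distance $\delta$, which gives the exponent $2$.

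\section{Conclusion and open questions}\label{s:out}

For the multi-circuit pulses of \eqref{model}, the gain $\frac54$ separates bounded cost from unbounded cost, whenever the additional control has fewer than $N-1$ actuators, acts on $u$ only, or acts from a distance. This quantifies the advantage of the control chosen in Ref.~\onlinecite{VS}.

We have not proved an upper bound for $\Gamma_{\rm far}$ at $k=0$, where the positions of the spikes must also be controlled from a distance. Nor do we know whether Theorem \ref{t:basin} is sharp. Finally, in the general systems of Ref.~\onlinecite{DV} the unstable eigenvalue of a spike depends on $u$. This should change $M$, and it would be interesting to know when it changes the exponents.

\appendix

\section{Proofs}

It suffices to prove each bound or limit along some subsequence of an arbitrary sequence $\eps\to0$, and we pass to subsequences freely. We write $w_j=w(\cdot-\xi_j)$ and $\psi_j=\psi(\cdot-\xi_j)$.

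\subsubsection{Construction of the pulse}

The construction tracks the fast energy, as in Ref.~\onlinecite{DGK}. We include it because we need the estimates (I)--(IV).

\begin{proof}[Proof of Lemma \ref{l:pulse}]
In the variable $\xi$, stationary solutions obey
\[
u'=\eps p,\qquad p'=\eps u-\tfrac13H(u)v^2,\qquad v''=v-f(u)v^2.
\]
The energy $E=\frac12v'^2-\frac12v^2+\frac13f(u)v^3$ satisfies $E'=\frac\eps3pf'(u)v^3$. For $\bar u$ in a small compact interval around $u_*$, solve
\[
u=\bar ue^{\eps\xi}-\tfrac13\int_{-\infty}^\xi\sinh(\eps(\xi-s))H(u)v^2\dd s,\qquad
v=e^\xi-\int_{-\infty}^\xi\sinh(\xi-s)f(u)v^2\dd s
\]
on a half-line $\xi\le-C$, by contraction in the norm $\sup(|u|+e^{-\xi}|v|)$, and continue the solution forwards. It depends continuously on $\bar u$. The estimates below are uniform in $\bar u$.

As $\eps\to0$, the orbit first makes a circuit on which $u\to\bar u$ and $v$ tends to a translate of $w/f(\bar u)$. We have $\int w^2=6$ and $\int w^3=\frac{36}5$. Hence, to leading order, each half of such a circuit lowers $p$ by $T_o(\bar u)$. A full circuit changes $E$ by $\frac{12}5\eps f'(\bar u)f(\bar u)^{-3}$ times the value of $p$ at its top.

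Fix a small $\eta>0$. We show inductively that, for $j\le N/2$, the orbit enters $\{v<\eta\}$ after its $j$th circuit with $u=\bar u+o(1)$ and, up to errors $O(\eta)+o(1)$,
\[
p=\bar u-2jT_o(\bar u),\qquad \frac E\eps=\frac{12f'(\bar u)}{5f(\bar u)^3}\,j\,\big(\bar u-jT_o(\bar u)\big)<0 .
\]
Follow it while $0<v<\eta$, for a time at most $2|\log\eps|$. Then $u=\bar u+o(1)$ and $v/2\le v''\le v$, so $|v'|\le\eta$ and $\int v\le4\eta$. Thus $p$ and $E/\eps$ change by $O(\eta)+o(1)$, and $v^2\ge-2E\ge c\eps$. A function with $v''\ge v/2$ stays between $c\sqrt\eps$ and $\eta$ for a time at most $\sqrt2|\log\eps|+O(1)$. Therefore $v$ passes one minimum $v_{\min}\asymp\sqrt\eps$ and returns to $\eta$. With $s$ measured from the minimum, variation of constants gives
\[
(1-C\eta)v_{\min}\cosh s\le v\le v_{\min}\cosh s.
\]
The passage therefore lasts $|\log\eps|+O(1)$. It ends with $E=O(\eps)$ and $v'>0$, so another circuit follows. This completes the induction.

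The first $N$ zeros of $v'$ are simple, and so depend continuously on $\bar u$. Since $\eta$ is arbitrary, $p=\bar u-NT_o(\bar u)+o(1)$ at the $N$th zero. By \eqref{hyp}, this vanishes for some $\bar u=u_*+o(1)$. Reflecting there and translating gives an even solution with (I)--(III).

For (IV), put $g=f(u_p(x_j))$ and $y(s)=gv_p(\xi_j+s)-w(s)$. Then $y'(0)=0$, and $E=O(\eps)$ gives $y(0)=O(\eps)$. By (II),
\[
y''-y=-(gv_p+w)y+O(\eps|s|).
\]
As $\int v_p\dd\xi\le C$, Gronwall's inequality gives $e^{-|s|}|y|\le C\eps$. Finally, $f(u_p)-g=O(\eps|s|)$.
\end{proof}

\subsubsection{Counting eigenvalues}

Let $d_f(z)$ be the modified Birman--Schwinger determinant of $\cL_f$ relative to $\partial_\xi^2-1$. Its zeros in $\re z>-1$ are $\frac54$, $0$, $-\frac34$, and they are simple. Put
\[
D(\lambda)=d_f(\lambda+k)^N\,t_s(\lambda).
\]

\begin{lem}\label{l:count}
In $\re\lambda>-1$, the spectrum of $\cL$ consists of eigenvalues, which converge locally, with multiplicity, to the zeros of $D$. The resolvent is bounded uniformly in $\eps$ on compact subsets that contain no zero of $D$. Moreover, $\|(\lambda-\cL)^{-1}\|\le C/|\lambda|$ for $|\lambda|\ge C$ and $|\arg\lambda|\le3\pi/4$.
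\end{lem}

\begin{proof}
Write $\cL=\cL_0+\mathcal V$ with $\cL_0=\mathrm{diag}(\partial_x^2-1,\partial_\xi^2-1-k)$, and let $G=(\lambda-\cL_0)^{-1}$. The first row of $\mathcal V$ is bounded in $L^1(\mathrm dx)$ and the second in $L^\infty$. Thus $\|G\mathcal V\|\le C|\lambda|^{-1/2}$ for large $\lambda$ in the sector, which proves the last claim.

Define $J_1:X\to L^2(\R;\mathbb C^2)^N$ by $(J_1\phi)_j(s)=e^{-|s|/2}\phi(x_j+\eps s)$. At points $x=x_j+\eps s$ whose nearest spike is $x_j$, put $J_2y=\mathcal Ve^{|s|/2}y_j(s)$. Then $\mathcal V=J_2J_1$, the operators $J_1$ and $GJ_2$ are uniformly bounded, and
\[
(\lambda-\cL)^{-1}=G+GJ_2(1-\cT)^{-1}J_1G,\qquad\cT=J_1GJ_2.
\]
We use the Birman--Schwinger principle with multiplicities \cite{GLMZ}: off the spectrum of $\cL_0$, the eigenvalues of $\cL$ are the zeros of $\det_2(1-\cT)$, and algebraic multiplicity equals order. Generalised eigenfunctions decay exponentially, so this count is the same in $X$ as in $L^2$.

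By Lemma \ref{l:pulse}, the kernel of $\cT$ is bounded by $Ce^{-(|s|+|s'|)/2}$ and converges pointwise. Hence $\cT$ converges in Hilbert--Schmidt norm, locally uniformly in $\lambda$. In the limit, the Green function for $u$ is the constant $1/(2\sqrt{1+\lambda})$, and the one for $v$ does not connect different spikes.

The $v$-rows $\cT_v$ of the limit therefore have $\det_2(1-\cT_v)=d_f(\lambda+k)^N$. The $u$-rows $\cT_u$ have rank one, with range corresponding to $\phi=(1,0)$. The operator $(1-\cT_v)^{-1}$ turns this vector into $(1,f'_*(\lambda+k-\cL_f)^{-1}w^2)$ at each spike. Using $NT_*=u_*$, we obtain
\[
\det\big(1-(1-\cT_v)^{-1}\cT_u\big)=t_s(\lambda)/\sqrt{1+\lambda}.
\]
So $\det_2(1-\cT)$ tends to $D$ times a nonvanishing analytic function. Hurwitz's theorem and the resolvent formula finish the proof.
\end{proof}

For $k\ne\frac54$, the finitely many zeros of $D$ in $\re\lambda\ge0$ form three disjoint groups.
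\begin{itemize}
\item The \emph{collective} group consists of the roots of $t_s$. It may be empty.
\item The \emph{amplitude} group, present for $k<\frac54$, is the zero $\lambda_*$. By \eqref{residue}, $t_s$ has a simple pole there. The order of this zero is thus $N-1$, and this holds for all $k<\frac94$.
\item The \emph{drift} group, present for $k=0$, is the zero $\lambda=0$. Its order is $N$, because $\cL_fw=w^2$ gives $t_s(0)=1-u_*\rho+2u_*f'_*=1-NT_o'(u_*)\ne0$.
\end{itemize}
Let $P$ be the sum of the Riesz projections of $\cL$ for small fixed circles around these zeros. Choose $\gamma\in(0,1)$ such that $D$ has no zeros with $-\gamma\le\re\lambda<0$. Lemma \ref{l:count} and the contour integral for the semigroup give
\begin{equation}\label{decay}
\|P\|\le C,\qquad\|e^{t\cL}(1-P)\|\le Ce^{-\gamma t}.
\end{equation}

\subsubsection{Adjoint eigenfunctions}

A pair $\Phi=(U,V)$ acts on $X$ by $\ip\Phi\phi=\int U\phi_u\dd x+\int V\phi_v\dd\xi$, with norm $\|\Phi\|_*=\|U\|_{L^1(\mathrm dx)}+\|V\|_{L^1(\mathrm d\xi)}$. For each group, take a real Auerbach basis of the range of the adjoint projection, and collect it in a column $\Phi=(U,V)$. For all row vectors $\zeta$,
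\begin{equation}\label{frame}
\|\zeta\Phi\|_*\asymp|\zeta|,\qquad\ip\Phi{\cL\phi}=A\ip\Phi\phi .
\end{equation}
By Lemma \ref{l:count}, the matrix $A$ is bounded, and $|\ip\Phi\phi|$ is comparable to the norm of the projection of $\phi$. The second relation in \eqref{frame} reads
\begin{align}
U_{xx}&=(1+A)U-\sigma,\qquad \eps\sigma:=v_p^2\big(\tfrac13H'(u_p)U+f'(u_p)V\big),\label{adjU}\\
(A+k)V&=V_{\xi\xi}-V+2f(u_p)v_pV+\tfrac23H(u_p)v_pU.\label{adjV}
\end{align}
Equation \eqref{adjU} gives $\|U_{xx}\|_{L^1}\le C(1+\|U\|_\infty)$, while $\|U\|_\infty^2\le2\|U\|_{L^1}\|U_{xx}\|_{L^1}$. So $U$ and $U_x$ are bounded, and by \eqref{adjV} so are $V$ and $V_\xi$. In particular, $|\eps\sigma|\le Cv_p^2$. With $S=\sqrt{1+A}$,
\begin{equation}\label{green}
U=\tfrac12S^{-1}\!\int e^{-S|x-x'|}\sigma(x')\dd x',\qquad
U_x=-\tfrac12\int\sgn(x-x')e^{-S|x-x'|}\sigma(x')\dd x'.
\end{equation}
Likewise, $V$ is the convolution in $\xi$ of an exponentially decaying kernel with a source bounded by $Cv_p$. Hence $V$ and $V_\xi$ are $O(e^{-c/\eps})$ for $|x|\ge x_0/2$.

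By the Arzel\`a--Ascoli theorem and dominated convergence in these formulas, we may assume that
\[
A\to A_0,\qquad U\to e^{-\sqrt{1+A_0}\,|x|}U_0,\qquad V-\sum_jV_j(\cdot-\xi_j)\to0,
\]
uniformly and in the respective $L^1$ norms. The $V_j$ decay exponentially, and
\begin{subequations}\label{limit}
\begin{align}
2\sqrt{1+A_0}\,U_0&=2u_*\rho\,U_0+f'_*\sum_j\int w^2V_j\dd\xi,\label{limU}\\
(A_0+k-\cL_f)V_j&=\tfrac23T_*wU_0.\label{limV}
\end{align}
\end{subequations}
By \eqref{frame}, $\zeta U_0$ and all $\zeta V_j$ vanish only if $\zeta=0$.

Let $Z=\{z\in\R^N:\sum z_j=0\}$ and $(\Delta z)_j=\sum_{|i-j|=1}(z_j-z_i)$, where $1\le i\le N$. On $Z$, the matrix $\Delta$ has the simple eigenvalues $4\sin^2\frac{j\pi}{2N}$, $1\le j<N$. Put
\[
\alpha=\tfrac23T_*\ip w\psi_2\ne0,\qquad\beta=f'_*\ip{w^2}\psi_2\ne0.
\]

\begin{lem}\label{l:amp}
Let $0\le k<\frac94$. For the eigenvalues near $\lambda_*$, we have $A=\lambda_*+\delta M$ with $M$ bounded. Row vectors $\zeta$ can be identified with elements of $Z$ in such a way that
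\[
\zeta V_j=\zeta_j\psi,\qquad\zeta M\to\alpha\beta\Delta^{-1}\zeta,\qquad\delta^{-1}\zeta U(x_j)\to\beta(\Delta^{-1}\zeta)_j.
\]
For $|x|\le x_N$ we have $U=O(\delta)$. For $\pm x\ge x_N$,
\begin{equation}\label{far}
U=e^{-S(|x|-x_N)}U_\pm+\tilde U,\qquad|\tilde U|+\eps|\tilde U_x|\le C\eps e^{-2(|x|-x_N)/\eps},
\end{equation}
where $U_\pm=U(\pm x_N)+O(\eps)$.
\end{lem}

\begin{proof}
Put $a_j=\int V_j\psi$. By \eqref{limV}, $(A_0-\lambda_*)a_j=\alpha U_0$, and the part of $V_j$ orthogonal to $\psi$ is determined by $U_0$. Insert both facts in \eqref{limU}, multiplied by $A_0-\lambda_*$. This gives $F(A_0)U_0=0$, where $F(\lambda)=(\lambda-\lambda_*)t_s(\lambda)$. Since $F$ is analytic and nonzero at $\lambda_*$, the only eigenvalue of $A_0$, we get $U_0=0$.

It follows that $V_j=a_j\psi$ and $\sum a_j=0$. The $a_j$ span $\R^{N-1}$, so $A_0=\lambda_*$. We identify $\zeta$ with $(\zeta a_1,\dots,\zeta a_N)\in Z$.

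Now integrate \eqref{adjV} against $\psi_j$. Since $\psi=O(e^{-3|\xi|/2})$, Lemma \ref{l:pulse} (IV) and the bound on $U_x$ give
\begin{equation}\label{proj}
(A-\lambda_*)\int V\psi_j\dd\xi=(\alpha+o(1))\,U(x_j)+O(\eps).
\end{equation}
The integrals tend to $a_j$, and $U(x_j)=U(0)+O(\delta)$. Hence $|A-\lambda_*|\le C(|U(0)|+\delta)$. Summing \eqref{proj} over $j$ and using $\sum a_j=0$ yields $\sum U(x_j)=o(|U(0)|+\delta)$. Therefore
\[
U(0)=O(\delta),\qquad A-\lambda_*=O(\delta),\qquad\textstyle\sum_jU(x_j)=o(\delta).
\]
At any fixed fraction of the way from $x_j$ to $x_{j+1}$, formula \eqref{green} gives $U_x\to-\beta\sum_{i\le j}a_i$. By bounded convergence and (I),
\[
\delta^{-1}\big(U(x_{j+1})-U(x_j)\big)\to-\beta\textstyle\sum_{i\le j}a_i.
\]
So $(\delta^{-1}\zeta U(x_j))_j$ tends to the solution $z\in Z$ of $\Delta z=\beta\zeta$. The limit of $M$ now follows from \eqref{proj}.

Finally, for $x\ge x_N$, formula \eqref{green} gives \eqref{far} with
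\[
U_+=\tfrac12S^{-1}\!\int e^{S(x'-x_N)}\sigma\dd x',\qquad\tilde U=-\int_x^\infty S^{-1}\sinh(S(x'-x))\,\sigma\dd x',
\]
and the bound on $\tilde U$ follows from (III). The case $x\le-x_N$ is the same.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:spec}]
The real matrix $M$ tends to a matrix with the simple real eigenvalues $\alpha\beta/(4\sin^2\frac{j\pi}{2N})$. With \eqref{residue}, this proves statement 1. In statement 2 we have $P=0$, so \eqref{decay} and the principle of linearised stability \cite{Henry} apply. For $\re\lambda\ge0$ we have $\re\sqrt{1+\lambda}\ge1$, and the inner product in $t_s$ is at most $\|w\|_2\|w^2\|_2/(k-\frac54)$ in modulus. This proves the last claim.
\end{proof}

\begin{lem}\label{l:drift}
Let $k=0$. The basis for the drift group can be chosen so that $U_0=0$ and $V_j=e_jw'$, where $e_j$ are the unit vectors of $\R^N$. Then $A=O(\eps)$, and every limit of $A/\eps$ is tridiagonal, with all entries next to the diagonal nonzero.
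\end{lem}

\begin{proof}
Eliminating the even parts of the $V_j$ from \eqref{limit} gives $t_s(A_0)U_0=0$, so $U_0=0$. Since $A_0$ is nilpotent and $\cL_f$ is self-adjoint, $V_j=a_jw'$. The $a_j$ form a basis, which we take to be $e_j$.

Integrating \eqref{adjV} against $w_j'$ gives
\begin{equation}\label{projd}
A\int Vw_j'\dd\xi=\eps\int W_jV\dd\xi+\tfrac23\int H(u_p)v_pw_j'U\dd\xi ,
\end{equation}
where $W_j=2\eps^{-1}(f(u_p)v_p-w_j)w_j'$ is bounded by (IV). Moreover, (II), (IV) and $\int ww'=0$ give
\begin{equation}\label{odd}
\Big|\int H(u_p)v_pw_j'\dd\xi\Big|\le C\int\min(1,\eps e^{|s|})e^{-|s|}\dd s\le C\delta .
\end{equation}
As $U-U(x_j)=O(\eps|\xi-\xi_j|)$, it follows that $A=O(\delta)$.

Next, integrating \eqref{adjV} against $v_p$ gives $\int v_p^2\big(f(u_p)V+\frac23H(u_p)U\big)\dd\xi=O(\delta)$. In integrals against $v_p^2$, we may freeze $u_p$ and $U$ at $x=0$ with an error $O(\delta)$. We can thus eliminate $V$ from $\int\sigma$, and \eqref{green} yields
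\[
2U(0)=\int\sigma\dd x+O(\delta)=2\big(u_*\rho-2u_*f'_*+o(1)\big)U(0)+O(\delta).
\]
Since $t_s(0)\ne0$, we obtain $U(x_j)=O(\delta)$.

By \eqref{green}, $U_x(x_j+\eps s)\to-\frac13f'_*w(s)^3e_j$ boundedly. Together with \eqref{odd}, this shows that the last term of \eqref{projd} is $\eps$ times a constant multiple of $e_j$, up to $o(\eps)$. Hence $A=O(\eps)$, and
\[
\|w'\|_2^2\,A_{ij}/\eps=\int W_jw_i'\dd\xi+o(1)\qquad(i\ne j).
\]
We have $w'(s)\sim-6\sgn(s)e^{-|s|}$ as $|s|\to\infty$. By dominated convergence, the right-hand side is $-6\eps^{-1}e^{-|\xi_i-\xi_j|}\int w^2e^{-s}\dd s+o(1)$. Now apply (I).
\end{proof}

\subsubsection{The lower bounds in Theorem \ref{t:main}}

Let $\Phi$ belong to the amplitude group, and note that $\lambda_*>0$. In each case we choose a unit vector $\zeta$. By \eqref{frame}, for each $r>0$ there is $\phi(0)$ with $\|\phi(0)\|=r$ and $\ip{\zeta\Phi}{\phi(0)}\ge cr$. We assume \eqref{cost} and let $r\to0$ at fixed $\eps$ and $\Gamma$. Then $Q(\phi)=O(r^2)$ uniformly in time.

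\textbf{Statement 1.} Let $q=\lfloor(N-2)/m\rfloor$ and $\dim\cH\le m$. Since $mq<N-1$, we can choose $\zeta$ with $\zeta M^i\ip\Phi h=0$ for all $h\in\cH$ and $0\le i<q$. The bounded functions $y_i=\zeta(\delta M)^i\ip\Phi\phi$ satisfy
\[
\dot y_i=\lambda_*y_i+y_{i+1}+O(r^2),\qquad 0\le i<q.
\]
Integration backwards from $t=\infty$ gives $\sup|y_i|\le\lambda_*^{-1}\sup|y_{i+1}|+O(r^2)$. As $|y_q|\le C\delta^q\|\phi\|$, we conclude that
\begin{equation}\label{final}
cr\le C\delta^q\Gamma r+O(r^2).
\end{equation}
Hence $\Gamma\ge c\delta^{-q}$. No bound on $h$ was used.

\textbf{A far-field estimate.} Let $1\le q\le\lfloor N/2\rfloor$. Since $2(q-1)<N-1$, we can choose $\zeta$ with
\[
\zeta M^iU_+=\zeta M^iU_-=0,\qquad0\le i\le q-2.
\]
Fix a disc centred at $\lambda_*$ with closure in $\re\lambda>0$. If $F$ is analytic on this disc, Taylor expansion and $U_\pm=O(\delta)$ give $|\zeta F(A)U_\pm|\le C\delta^q\sup|F|$. Apply this to $F=\exp\big(-t\lambda-\sqrt{1+\lambda}\,(|x|-x_N)\big)$ and to $\partial_xF$. For $|x|>x_N$, we obtain
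\begin{equation}\label{small}
|\zeta e^{-tA}(U-\tilde U)|+|\zeta e^{-tA}(U-\tilde U)_x|\le C\delta^qe^{-ct-c|x|}.
\end{equation}

\textbf{Statement 2.} Take $q=\min(2,\lfloor N/2\rfloor)$ and $\zeta$ as in \eqref{small}. The function $y=\ip\Phi\phi$ is bounded and solves $\dot y=Ay+\int UK\dd x+O(r^2)$. Therefore
\[
\zeta y(0)=-\int_0^\infty\!\!\int\zeta e^{-tA}UK\dd x\dd t+O(r^2).
\]
The region $|x|\le x_N$ has length $O(\delta)$, and $U=O(\delta)$ there. Outside it, $\|\tilde U\|_{L^1}=O(\eps^2)$ and \eqref{small} holds. Thus $\|\zeta e^{-tA}U\|_{L^1}\le C(\delta^2+\delta^q)e^{-ct}$, and \eqref{final} follows.

\textbf{Statement 3.} Take $q=\lfloor N/2\rfloor$ and $\zeta$ as in \eqref{small}. Let $\chi(x)$ be smooth, supported in $|x|<x_0$, and equal to $1$ for $|x|\le x_0/2$. Put $y=\ip{\chi\Phi}\phi$. As $\|(1-\chi)\Phi\|_*\to0$, we still have $\zeta y(0)\ge cr$. The control does not enter the equation for $y$:
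\[
\dot y=Ay+\int(\chi''U+2\chi'U_x)\phi_u\dd x+\int(\eps^2\chi''V+2\eps\chi'V_\xi)\phi_v\dd\xi+O(r^2).
\]
On the support of $\chi'$, the functions $V$, $V_\xi$, $\tilde U$ and $\tilde U_x$ are $O(e^{-c/\eps})$. Backward integration and \eqref{small} give \eqref{final}, again without any bound on $h$. \qed

\subsubsection{Construction of the feedback}

Let $k\ne\frac54$. We label the collective, amplitude and drift groups by $\mathrm c$, $\mathrm a$, $\mathrm d$. Given a fixed number of actuators $h_l\in X$ with $\|h_l\|\le C$, let $B_\bullet$ be the matrix with columns $\ip{\Phi_\bullet}{h_l}$. For $h=\sum\kappa_l(t)h_l$, the linearised equation gives
\[
\dot y_\bullet=A_\bullet y_\bullet+B_\bullet\kappa,\qquad y_\bullet=\ip{\Phi_\bullet}\phi .
\]

\begin{lem}\label{l:steer}
Let $q\ge0$. Suppose that the following hold, for those groups that are present.
\begin{enumerate}
\item[(C)] $(A_{\rm c},B_{\rm c})$ converges to a controllable pair.
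\item[(A)] $\sum_{i=0}^{N-1}|\zeta(\delta M)^iB_{\rm a}|\ge c\delta^q|\zeta|$ for all $\zeta$.
\item[(D)] For some matrix $F=O(\delta^{-q})$, the matrix $(A_{\rm d}+B_{\rm d}F)/\eps$ has a limit with spectrum in $\re\lambda<0$.
\end{enumerate}
Then a linear feedback through these actuators makes the pulse locally exponentially stable and achieves \eqref{cost} with $\Gamma=C\delta^{-q}$.
\end{lem}

\begin{proof}
Choose a smooth bump $\theta$ in $(0,1)$, so narrow that $\hat\theta(\lambda)=\int_0^1e^{(1-t)\lambda}\theta\dd t$ is nonzero on all three groups. For a polynomial $\pi$ and a vector $z$, integration by parts shows that the input $\kappa=(\pi(\partial_t)\theta)z$ adds $\pi(A_\bullet)\hat\theta(A_\bullet)B_\bullet z$ to $y_\bullet(1)$.

Let $\pi_\bullet$ be the product of the characteristic polynomials of the matrices $A$ of the other groups. If $\pi$ is a multiple of $\pi_\bullet$, the input leaves those groups unchanged at time $1$. The matrix $\pi_\bullet(A_\bullet)\hat\theta(A_\bullet)$ has a uniformly bounded inverse, because the groups are disjoint.

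We use the polynomials $\pi_{\rm c}\lambda^i$ and $\pi_{\rm a}(\lambda-\lambda_*)^i$. By (C) and (A), a sum of such inputs achieves $y_{\rm c}(1)=0$ and $y_{\rm a}(1)=0$. It can be chosen linear in $\phi(0)$ and of size at most $C\delta^{-q}(|y_{\rm c}(0)|+|y_{\rm a}(0)|)$. If $k=0$, we add the input with $\pi=\pi_{\rm d}$ and $z=Fy_{\rm d}(0)/(\pi_{\rm d}(0)\hat\theta(0))$. Since $A_{\rm d}$ and $B_{\rm d}F$ are $O(\eps)$,
\[
y_{\rm d}(1)=\big(1+A_{\rm d}+B_{\rm d}F+O(\eps^2)\big)y_{\rm d}(0).
\]
By (D), the $n$th power of this matrix is $O(e^{-c\eps n})$.

Repeat this rule on each interval $[n,n+1]$, starting from $\phi(n)$. In the linearised equation, $y_{\rm c}(n)$ and $y_{\rm a}(n)$ vanish for $n\ge1$. Using \eqref{decay} for $(1-P)\phi$, we get
\[
\|\phi(t)\|+\|h(t)\|\le C\delta^{-q}e^{-c\eps t}\|\phi(0)\|.
\]
For fixed $\eps$, the time-one map of the nonlinear closed loop is smooth near $0$, and its derivative has spectral radius less than $1$. So small solutions decay exponentially. They and their controls differ from the linear ones by $O(\|\phi(0)\|^2)$, uniformly in time.
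\end{proof}

\subsubsection{Completing the proof of Theorem \ref{t:main}}

It remains to choose the actuators. For (C) we use the Hautus test \cite{Sontag}: a pair is controllable if no left eigenvector of the first matrix annihilates the second. Let $\zeta A_0=\lambda\zeta$, $\zeta\ne0$, in the collective group. Then $\lambda+k$ is not in the spectrum of $\cL_f$, so \eqref{limV} determines each $\zeta V_j$ from $\zeta U_0$. Hence
\begin{equation}\label{hautus}
\zeta U_0\ne0,\qquad\zeta V_j\text{ is even},\qquad\int\zeta V_j\psi\dd\xi=\frac{\alpha\,\zeta U_0}{\lambda-\lambda_*}.
\end{equation}

\textbf{Statement 1.} Let $q=\lfloor(N-2)/m\rfloor$, so that $m(q+1)\ge N-1$. Divide an eigenbasis of $\Delta$ on $Z$ into $m$ sets of at most $q+1$ vectors. Let $g^l\in\R^N$ be $(1,\dots,1)$ plus the sum of the $l$th set, and put
\[
h_l=\Big(0,\;w_1'+\sum_jg^l_j\psi_j\Big),\qquad l=1,\dots,m.
\]
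Condition (C) follows from \eqref{hautus} and $\sum_jg^l_j=N$. By Lemma \ref{l:amp}, the $l$th entry of $\zeta M^iB_{\rm a}$ tends to $(\alpha\beta)^i(\Delta^{-i}\zeta)\cdot g^l$. The eigenvalues of $\Delta$ are distinct, so by Vandermonde's determinant these limits vanish for all $l$ and $0\le i\le q$ only if $\zeta=0$. This gives (A).

For $k=0$, each column of $B_{\rm d}$ tends to $\|w'\|_2^2e_1$. By Lemma \ref{l:drift}, the limit of $(A_{\rm d}/\eps,B_{\rm d})$ is controllable. Pole placement \cite{Sontag} gives (D) with $F=O(\eps)$.

\textbf{Statement 3.} Let $k>0$ and $q=\lfloor N/2\rfloor$. Take $h_\pm=(b(\pm x),0)$, where $b\ge0$ is a fixed bump in $(x_0,\infty)$. Choose it so narrow that $\int e^{-\sqrt{1+\lambda}\,x}b\dd x\ne0$ on the collective group. Then (C) follows from \eqref{hautus}.

By Lemma \ref{l:amp}, the two entries of $\delta^{-1}\zeta M^iB_{\rm a}$ tend to nonzero multiples of $(\Delta^{-i-1}\zeta)_N$ and $(\Delta^{-i-1}\zeta)_1$. Suppose that these vanish for $0\le i<q$, and put $z=\Delta^{-q}\zeta$. Then the first and last entries of $z,\Delta z,\dots,\Delta^{q-1}z$ vanish. The tridiagonal form of $\Delta$ shows successively that the first $q$ and the last $q$ entries of $z$ vanish. At most one entry remains, and $\sum z_j=0$, so $\zeta=0$. This gives (A). The verification of (C) and (A) is also valid for $k=0$.

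\textbf{Statement 2.} Let $q=\min(2,\lfloor N/2\rfloor)$. Keep $h_\pm$, which give (C), and also (A) for $N\le3$. Take $\omega_0,\omega_1\in C_c^\infty(-\frac12,\frac12)$ with $\omega_0(y)=1$ and $\omega_1(y)=y$ near $y=0$. Add the $2N$ actuators
\[
h_{ij}=\big(\omega_i''((x-x_j)/\delta),\,0\big),\qquad i=0,1,\quad j=1,\dots,N.
\]
Two integrations by parts and \eqref{adjU} give
\[
\ip\Phi{h_{ij}}=-\delta^2\int\sigma\,\omega_i((x-x_j)/\delta)\dd x+O(\delta^3).
\]
In the amplitude group, $\delta^{-2}\ip{\zeta\Phi}{h_{0j}}\to-\beta\zeta_j$. This gives (A) for $N\ge4$. In the drift group,
\[
(\eps\delta)^{-1}\ip\Phi{h_{1j}}\to-f'_*e_j\int s\,w^2w'\dd s=\tfrac{12}5f'_*e_j .
\]
Since $A_{\rm d}=O(\eps)$, we can solve $A_{\rm d}+B_{\rm d}F=-\eps I$ with $F=O(\delta^{-1})$. As $q\ge1$, this gives (D).

In each case, Lemma \ref{l:steer} gives the upper bound. For $k>\frac54$ only the collective group is present, so the same actuators work with $q=0$. \qed

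\subsubsection{Proof of Theorem \ref{t:basin}}

We first show that neighbouring spikes feel almost the same $u$. For small $\eta$,
\[
\partial_t\phi_v=(\partial_\xi^2-1-k)\phi_v+f(u)\phi_v^2+O(v_p),\qquad|f(u)\phi_v|\le\tfrac12 .
\]
The comparison principle gives $|\phi_v|\le C\sum_je^{-|\xi-\xi_j|/2}$. Hence $(\partial_t-\partial_x^2+1)\phi_u-K$ is bounded in modulus by a function of $x$ alone, whose $L^1(\mathrm dx)$ norm is at most $C$.

The heat kernel $G_t$ satisfies $\int_0^\infty e^{-t}|\partial_xG_t(x)|\dd t=\frac12e^{-|x|}$. Apply Duhamel's formula to $\chi\phi_u$, with $\chi$ as above and $\phi_u(0)=0$. The cut-off terms $\chi''\phi_u-2(\chi'\phi_u)_x$ are supported in $|x|\ge x_0/2$, so their contribution to the gradient is bounded for $|x|\le x_0/4$. We obtain
\begin{equation}\label{grad}
|\partial_x\phi_u|\le C(1+\Lambda),\qquad|x|\le x_0/4.
\end{equation}

Now compare the points $\xi_1+s$ and $\xi_2+s$. The values of each of $u_p$, $v_p$ and $\phi_u$ at these points differ by at most $C(1+\Lambda)\delta e^{|s|}$. For $|s|\le|\log\eps|$ this follows from Lemma \ref{l:pulse} and \eqref{grad}, and otherwise from boundedness. Using (IV) once more, we find that $y(s,t)=\phi_v(\xi_1+s,t)-\phi_v(\xi_2+s,t)$ solves
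\[
y_t=(\cL_f-k)y+R,\qquad|R|\le C\eta|y|+C(1+\Lambda)\delta e^{|s|}.
\]

We work in the space of functions with $y/\cosh s\in C_0(\R)$, with norm $|y|_w=\sup|y|/\cosh s$. There, $\partial_s^2-1$ generates an analytic contraction semigroup, and multiplication by $2w$ is relatively compact. The spectrum of $\cL_f$ in the open right half-plane therefore consists of isolated eigenvalues. Their generalised eigenfunctions decay exponentially, so the only one is the simple eigenvalue $\frac54$. On the complement $\{\ip y\psi_2=0\}$, the growth bound of $\cL_f-k$ is thus at most $0$.

The number $Y=\sup_te^{-\lambda_*t/2}|y(t)|_w$ is finite, because $y$ is bounded. By (I), $y(0)=a\psi+O(\eps)$ in the weighted norm. Integrate the $\psi$-component of $y$ backwards from infinity, and the complement forwards from $0$. This gives
\[
Y\le C\eps+C\eta Y+C(1+\Lambda)\delta .
\]
For small $\eta$, we conclude that $|a|\le CY+C\eps\le C(1+\Lambda)\delta$. \qed

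\begin{thebibliography}{99}
\bibitem{Pyragas} K. Pyragas, Continuous control of chaos by self-controlling feedback, Phys. Lett. A \textbf{170}, 421--428 (1992).
\bibitem{VS} F. Veerman and I. Schneider, Controlling pulse stability in singularly perturbed reaction-diffusion systems, Chaos \textbf{33} (2023); arXiv:2304.03342.
\bibitem{DV} A. Doelman and F. Veerman, An explicit theory for pulses in two component, singularly perturbed, reaction-diffusion equations, J. Dyn. Differ. Equ. \textbf{27}, 555--595 (2015).
\bibitem{DGK} A. Doelman, R. A. Gardner and T. J. Kaper, Large stable pulse solutions in reaction-diffusion equations, Indiana Univ. Math. J. \textbf{50}, 443--507 (2001).
\bibitem{CPK} X. Chen, M. del Pino and M. Kowalczyk, The Gierer \& Meinhardt system: the breaking of homoclinics and multi-bump ground states, Commun. Contemp. Math. \textbf{3}, 419--439 (2001).
\bibitem{IWW} D. Iron, M. J. Ward and J. Wei, The stability of spike solutions to the one-dimensional Gierer--Meinhardt model, Physica D \textbf{150}, 25--62 (2001).
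\bibitem{WW} J. Wei and M. Winter, Stable spike clusters for the one-dimensional Gierer--Meinhardt system, Eur. J. Appl. Math. \textbf{28}, 576--635 (2017).
\bibitem{GC} R. O. Grigoriev and M. C. Cross, Controlling physical systems with symmetries, arXiv:chao-dyn/9707020.
\bibitem{GH} R. O. Grigoriev and A. Handel, Nonnormality and the localized control of extended systems, arXiv:nlin/0207023.
\bibitem{Olshevsky} A. Olshevsky, Eigenvalue clustering, control energy, and logarithmic capacity, arXiv:1511.00205.
\bibitem{Triggiani} R. Triggiani, On the stabilizability problem in Banach space, J. Math. Anal. Appl. \textbf{52}, 383--403 (1975).
\bibitem{GLMZ} F. Gesztesy, Y. Latushkin, M. Mitrea and M. Zinchenko, Nonselfadjoint operators, infinite determinants, and some applications, Russ. J. Math. Phys. \textbf{12}, 443--471 (2005).
\bibitem{Henry} D. Henry, \emph{Geometric Theory of Semilinear Parabolic Equations} (Springer, 1981).
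\bibitem{Sontag} E. D. Sontag, \emph{Mathematical Control Theory}, 2nd ed. (Springer, 1998).
\end{thebibliography}

\end{document}
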